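# Exact Thresholds for Mixture E-Values under Finitely Many Adaptive Looks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ville's inequality allows a product of e-values to be compared with $1/\alpha$ arbitrarily often. We find the smallest valid threshold when there are at most $k$ looks and each stage contributes a mixture e-value. This means either a Bayes factor for a Gaussian mean with known covariance, or a mixture of products of bets on independent observations, with each product divided by a bound on the max-to-min ratio of a single bet. The prior, dimension and sample size of a stage may depend on all earlier stages. For $\alpha<1/2$, the minimax threshold $T_{\alpha,k}$ solves a one-dimensional recursion, and the worst case is a geometric Brownian motion inspected $k$ times. For $\alpha\le0.05$, the threshold is within absolute constant factors of $\alpha^{-1}(\log(1/\alpha))^{-2^{-k}}$, and for each such $\alpha$ its relative gap to $1/\alpha$ is $\exp(-\Theta(\sqrt k))$. The main step shows that a lognormal e-value is least favorable at every stage. We apply the thresholds to FDR control for independent streams and to interim monitoring.

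## 1 Introduction

An e-value is a nonnegative statistic whose null mean is at most one. E-values from successive studies can be multiplied even when each study is designed after the earlier results are known (Grünwald et al., 2024). The null is rejected once the product reaches $1/\alpha$, and Ville's inequality controls the error (Ville, 1939). The same threshold is used for a trial with one interim analysis and for a stream inspected a million times.

For a single e-value, structure can lower the threshold. Blier-Wong and Wang (2024) use shape constraints on the null distribution, and Shen et al. (2026) use a Lipschitz bound on the null density. Two difficulties remain. First, such conditions concern a distribution that is often unknown. Second, a fixed-sample threshold does not carry over to sequential use, and the sequential procedure of Shen et al. retains the boundary $1/\alpha$. This leads to the following question.

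> *Can Ville's boundary itself be lowered using only the way the e-values are constructed, and by exactly how much?*

We answer it for a standard construction: within a stage, multiply bets on independent observations and average over a prior. Between stages we allow arbitrary adaptation. The answer then depends on the design only through the number of stages. Our contributions are as follows.

- We show that lognormal e-values are least favorable, among the mixture e-values of Section 2, for every payoff that is convex below the rejection boundary and equal to one above it.
- For every $k$ and $\alpha<1/2$, we obtain the exact minimax threshold for $k$ adaptive looks. It holds in finite samples, for every prior and in every dimension.
- We show that the gain over $1/\alpha$ is a factor of order $(\log(1/\alpha))^{2^{-k}}$, and find the exact constant as $\alpha\to0$. We also determine how fast the gain disappears as $k\to\infty$.
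- We derive an FDR procedure for independent streams, a monitoring rule for mixture e-processes, and the exact worst-case error of any nondecreasing boundary.

### 1.1 Related work

One-look bounds are related to Talagrand's convolution conjecture (Talagrand, 1989), which asks for a gain of $\sqrt{\log t}$ in Markov's inequality. The Gaussian case is due to Eldan and Lee (2018) and Lehec (2016). Building on Chen (2025), Lu et al. (2026) proved the Boolean case. Shaposhnikov (2026) gave a martingale proof with explicit constants, and Marsh (2026) treated finite-state product semigroups. For log-convex functions of a Gaussian vector, Gozlan et al. (2017) proved the sharp tail bound, which they also credit to van Handel. Their theorem contains the Gaussian case $k=1$ of Theorem 3.3. Our subject is $k\ge2$, where the value of continuing depends on the whole distribution below the boundary.

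In sequential testing, group sequential boundaries (Pocock, 1977) are computed from a known joint null law. Fischer and Ramdas (2024) recover the overshoot in Ville's inequality using the conditional null distribution, and Ding et al. (2026) calibrate with draws from a reference null. De la Peña et al. (2026) give an exact identity for the slack. Our thresholds require neither the null law nor draws from it.

Several ideas in the proofs have earlier sources. The sign inequality (7) and the conditioning on the mixing parameter appear in Shaposhnikov (2026). Induction over coordinates with the Gaussian isoperimetric profile goes back to Bobkov (1997), and the use of a maximum principle is in the spirit of Borell (2003). Iterated square roots arise in multistage tests of simple hypotheses (Lorden, 1983; Bartroff, 2007), and the same mechanism produces our exponent $2^{-k}$.

## 2 Problem Setup

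All probabilities refer to an arbitrary member of the null hypothesis. Let $Z$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. Write $z_\alpha=\bar\Phi^{-1}(\alpha)$ and
$$L_\sigma=\exp(\sigma Z-\sigma^2/2),\qquad \sigma\ge0 .$$

**Definition 2.1 (Discounted mixture).** Let $X_1,\dots,X_n$ be independent, with values in arbitrary measurable spaces, and let $\pi$ be a probability measure. Let the bets $e_i(\theta,x)>0$ and the bound $\kappa(\theta)\in[1,\infty)$ be measurable, with
$$\mathbb E[e_i(\theta,X_i)]\le1,\qquad e_i(\theta,x)\le\kappa(\theta)\,e_i(\theta,x')\quad\text{for all }i,\theta,x,x' .$$
The associated discounted mixture is
$$E=\int\frac1{\kappa(\theta)}\prod_{i=1}^n e_i(\theta,X_i)\,\pi(d\theta).$$

The bound $\kappa$ can be read off from the bets. It is charged once, whatever the sample size, and it is close to one when the individual bets are small.

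**Definition 2.2 (Gaussian Bayes factor).** For a standard Gaussian vector $Y$ of any finite dimension and any prior $\pi$, the Gaussian Bayes factor is
$$E=\int\exp\bigl(\langle\theta,Y\rangle-|\theta|^2/2\bigr)\,\pi(d\theta).$$

Let $\mathcal E_{\rm mix}$ be the class of nonnegative variables that are stochastically no larger than a variable of one of these two types.

**Definition 2.3 ($k$-look mixture process).** Let $E_1,\dots,E_k$ be adapted to a filtration $(\mathcal F_j)$. Suppose that the conditional law of $E_j$ given $\mathcal F_{j-1}$ is almost surely the law of a member of $\mathcal E_{\rm mix}$. Then $M_0=1$, $M_j=E_1\cdots E_j$ is a $k$-look mixture process.

Thus every ingredient of a stage may depend on the past, but it must be fixed when that stage begins. We seek
$$T_{\alpha,k}=\inf\Bigl\{t>0:\ \sup_M\mathbb P\bigl(\max_{j\le k}M_j\ge t\bigr)\le\alpha\Bigr\},$$
where the supremum is over all $k$-look mixture processes.

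## 3 Rejection Thresholds under Limited Adaptivity

We first solve a one-stage extremal problem for a family of payoffs. This family is preserved by backward induction, which gives the threshold for any number of looks. Complete proofs are in Appendix A.

### 3.1 Comparison with Lognormal E-Values

Let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function is concave, symmetric about $1/2$, and satisfies $I''=-1/I$ on $(0,1)$.

**Lemma 3.1 (Profile inequality).** *Let $E$ be a discounted mixture whose bets have mean exactly one, and let $\mu=\mathbb E[E]$. For every $s>0$,*
$$s\,I\bigl(\mathbb P(E\ge s)\bigr)\le I\Bigl(\mathbb E[E\,\mathbf 1\{E<s\}]+\frac{1-\mu}2\Bigr).\tag{1}$$

Every lognormal variable $L_\sigma$ satisfies (1) with equality at all levels $s$. We use (1) at all levels simultaneously.

Let $\mathcal V$ be the set of payoffs $V:[0,\infty)\to[0,1]$ that vanish at zero, are convex on $[0,1)$, and equal one on $[1,\infty)$. Such a payoff is nondecreasing, satisfies $V(x)\le x$, and may jump at one. Define
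$$SV(x)=\sup_{\sigma\ge0}\mathbb E[V(xL_\sigma)].$$

**Theorem 3.2 (Lognormal comparison).** *If $V\in\mathcal V$, then $SV\in\mathcal V$, and*
$$\max_{E\in\mathcal E_{\rm mix}}\mathbb E[V(xE)]=SV(x)\qquad\text{for all }x\ge0 .$$

*Proof Sketch.* At each level $s$, choose $\sigma(s)$ so that $\mathbb E[L_{\sigma(s)}\wedge s]=\mathbb E[E\wedge s]+(1-\mu)/2$. In the language of option pricing, $\sigma(s)$ is an implied volatility. Inequality (1) forces it to be nondecreasing in $s$. Hence the lognormal variable matched at the boundary is at least as likely to cross it, and is also better for convex payoffs below it. Convexity of $SV$ follows from the heat equation. See Appendix A.2. ∎

### 3.2 The Minimax Threshold

Set $V_0=\mathbf 1_{[1,\infty)}$ and
$$V_{j+1}(x)=\sup_{\sigma\ge0}\mathbb E\bigl[V_j\bigl(xe^{\sigma Z-\sigma^2/2}\bigr)\bigr].\tag{2}$$

**Theorem 3.3 (Ville's inequality for $k$ looks).** *For every $k\ge1$ and $t>1$,*
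$$\sup_M\mathbb P\Bigl(\max_{j\le k}M_j\ge t\Bigr)=V_k(1/t)<1/t ,$$
*where the supremum is over $k$-look mixture processes. It is attained by inspecting $\exp(B_v-v/2)$, for a standard Brownian motion $B$, at $k$ successively chosen times. Its value is unchanged if only discounted bets on fair coins are allowed.*

*Consequently, for $0<\alpha<1/2$, the threshold $T_{\alpha,k}$ is the unique $t>1$ with $V_k(1/t)=\alpha$, and rejecting at this threshold has level $\alpha$.*

*Proof Sketch.* By Theorem 3.2, each $V_j$ belongs to $\mathcal V$, and $V_{k-j}(M_j/t)$, stopped at rejection, is a supermartingale. Using the maximizer in (2) at each stage makes it a martingale. See Appendix A.3. ∎

For one look, $V_1(x)=\bar\Phi\bigl(\sqrt{2\log(1/x)}\bigr)$ on $(0,1)$. Thus $T_{\alpha,1}=\exp(z_\alpha^2/2)$, which is $3.87$ at $\alpha=0.05$. A coarse quadrature of (2), not used in any proof, gives $T_{0.05,2}\approx6.0$. Ville's threshold at this level is $20$.

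### 3.3 The Size of the Improvement

Put $a_j=2^{-j}$ and define
$$c_1=\frac1{\sqrt{4\pi}},\qquad c_{j+1}=2^{-a_j/2}\,c_j\,\max_{y\in\mathbb R}\int_0^\infty u^{-a_j}\varphi(u-y)\,du .$$

**Theorem 3.4 (The cost of each look).** *There are absolute constants $0<c<C<\infty$ such that, for all $k\ge1$ and $0<\alpha\le0.05$,*
$$c\,\bigl(\log\tfrac1\alpha\bigr)^{-2^{-k}}\le\alpha T_{\alpha,k}\le C\,\bigl(\log\tfrac1\alpha\bigr)^{-2^{-k}},\tag{3}$$
$$e^{-C\sqrt k}\le1-\alpha T_{\alpha,k}\le C\alpha^{-1/2}e^{-c\sqrt k}.\tag{4}$$
*Moreover, for fixed $k$,*
$$\alpha T_{\alpha,k}\sim c_k\bigl(\log\tfrac1\alpha\bigr)^{-2^{-k}}\qquad(\alpha\downarrow0).\tag{5}$$

For any fixed number of looks, Ville's threshold is therefore too large by an unbounded factor as $\alpha\to0$. By (3), it has the correct order precisely when $k\ge\log_2\log\log(1/\alpha)-O(1)$.

**Unified view.** Ville's inequality is tight when a martingale either lands exactly on the boundary or vanishes. A mixture e-value cannot be aimed so accurately. A stage that covers a logarithmic distance $d$ misses its target by about $\sqrt d$. The next stage can correct this error, leaving one of order $d^{1/4}$. After $k$ stages the error is of order $d^{2^{-k}}$, which is the factor gained in (3).

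## 4 Applications of the Finite-Look Calibration

### 4.1 Multiple Testing

Suppose that each of $K$ hypotheses is studied in at most $k$ stages, and let $M_i^*$ be the largest value of the $i$th process. Order these as $M^*_{(1)}\ge\dots\ge M^*_{(K)}$. Reject the hypotheses with the $R$ largest values, where
$$R=\max\bigl\{r:\ M^*_{(r)}\ge T_{r\alpha/K,\,k}\bigr\},\qquad\max\emptyset=0 .$$

**Proposition 4.1 (FDR control under independence).** *Let $0<\alpha<1/2$. Suppose that $M_1^*,\dots,M_K^*$ are independent and that each of the $K_0$ true nulls has a $k$-look mixture process. Then $\mathrm{FDR}\le K_0\alpha/K$.*

Each threshold is strictly below the e-BH threshold $K/(r\alpha)$ of Wang and Ramdas (2022). For fixed $k$, the ratio of the two tends to zero as $r/K\to0$.

### 4.2 Sequential Inference

Theorem 3.3 applies directly to a product of Gaussian Bayes factors from at most $k$ adaptively designed studies. It also covers interim analyses of a single study.

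**Proposition 4.2 (Monitoring a mixture e-process).** *Let $X_1,X_2,\dots$ be independent, with bets as in Definition 2.1. Let $0=n_0\le n_1\le\dots\le n_k<\infty$, where $n_j$ is determined by the first $n_{j-1}$ observations. Set*
$$M_j=\int\kappa(\theta)^{-j}\prod_{i\le n_j}e_i(\theta,X_i)\,\pi(d\theta).$$
*Then $\mathbb P(\max_{j\le k}M_j\ge T_{\alpha,k})\le\alpha$ for $0<\alpha<1/2$. For standard Gaussian vectors $X_i$ and $e_i(\theta,x)=\exp(\langle\theta,x\rangle-|\theta|^2/2)$, the same holds without the factor $\kappa(\theta)^{-j}$.*

For example, take independent $X_i\in[0,1]$ with null means at most $m_0\in(0,1)$. The bets $1+\lambda(X_i-m_0)$, for $0\le\lambda<1/m_0$ (Waudby-Smith and Ramdas, 2024), have $\kappa(\lambda)=1+\lambda/(1-\lambda m_0)$. No density is required.

If $n_1,\dots,n_k$ are fixed in advance, each $M_j$ itself lies in $\mathcal E_{\rm mix}$. A union bound then gives the valid threshold $\exp(z_{\alpha/k}^2/2)$, which for fixed $k$ has order $\alpha^{-1}(\log(1/\alpha))^{-1/2}$. The smaller exponent $2^{-k}$ in (5) is thus caused by adapting the design.

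The boundary may also change between looks.

**Proposition 4.3 (General boundaries).** *Let $1<t_1\le\dots\le t_k$. Put $U_k=V_0$. For $j<k$, let $U_j(x)=SU_{j+1}(xt_j/t_{j+1})$ for $x<1$ and $U_j(x)=1$ for $x\ge1$. Then, over $k$-look mixture processes,*
$$\sup_M\mathbb P(M_j\ge t_j\text{ for some }1\le j\le k)=SU_1(1/t_1).$$

For an infinite nondecreasing boundary, the worst-case error is the increasing limit of these values. This gives an exact validity criterion when the number of studies is not capped.

## 5 Discussion

For mixture e-values, the worst case over priors, dimensions and adaptive designs reduces to one scalar recursion. The threshold $1/\alpha$ is reached only in the limit of infinitely many looks.

The result has definite limits. Observations must be conditionally independent within a stage, and a stage cannot be stopped according to its own data. For large bets, the discount can outweigh the lower threshold. Bayes factors with unknown variance are not covered. It remains open whether the discount $\kappa^{-j}$ in Proposition 4.2 can be replaced by a fixed power of $\kappa$, and what the exact threshold is for looks scheduled in advance.

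## A Proofs

### A.1 Proof of Lemma 3.1

We first treat one coordinate with finitely many values. Write $\nu(f)=\int f\,d\nu$.

**Lemma A.1.** *Let $\mathcal X$ be finite, let $w$ be a finite measure, and let $s>0$. Let $m,q_\theta:\mathcal X\to[0,1]$ and $e_\theta:\mathcal X\to(0,\infty)$, measurably in $\theta$, with $\max e_\theta\le\kappa_\theta\min e_\theta$ and $\int\kappa_\theta e_\theta(x)\,dw<\infty$. Suppose that, for all $x,x'$,*

*(i) $\;sI(m(x))\le\int\kappa_\theta e_\theta(x)I(q_\theta(x))\,dw$;*

*(ii) $\;s(m(x)-m(x'))\le\int e_\theta(x)(q_\theta(x)-q_\theta(x'))\,dw$.*

*Then every probability measure $\nu$ on $\mathcal X$ satisfies*
$$sI(\nu(m))\le H(\nu):=\int\kappa_\theta\,\nu(e_\theta)\,I\Bigl(\frac{\nu(e_\theta q_\theta)}{\nu(e_\theta)}\Bigr)dw .$$

*Proof.* The map $(a,b)\mapsto aI(b/a)$ is concave. Hence the integrand of $H$ is concave in $\nu$, and $H$ is continuous by dominated convergence.

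Suppose that $sI(\nu(m))-H(\nu)$ has a positive maximum, attained at $\nu$. Then $\bar m=\nu(m)\in(0,1)$. Let $\|\cdot\|$ be the norm of $L^2(\nu)$ and put $v=\|m-\bar m\|$. If $v=0$, concavity and (i) give $H(\nu)\ge\sum_x\nu(\{x\})H(\delta_x)\ge sI(\bar m)$, which is impossible. So $v>0$.

Put $\bar q_\theta=\nu(e_\theta q_\theta)/\nu(e_\theta)$ and $f_\theta=e_\theta(q_\theta-\bar q_\theta)$, so that $\nu(f_\theta)=0$. For a function $b$ with $\nu(b)=0$, consider $\nu_r=(1+rb)\nu$ for small $|r|$. At $r=0$, the second derivatives of $I(\nu_r(m))$ and of the integrand of $H(\nu_r)$ are, respectively,
$$-\frac{\nu(bm)^2}{I(\bar m)}\qquad\text{and}\qquad-\frac{\kappa_\theta\,\nu(bf_\theta)^2}{\nu(e_\theta)I(\bar q_\theta)} .$$
If $\bar q_\theta\in\{0,1\}$, then $\|f_\theta\|=0$ and the integrand vanishes for all small $r$. We read such fractions as zero.

Maximality gives
$$2H(\nu)-H(\nu_r)-H(\nu_{-r})\le s\bigl[2I(\bar m)-I(\nu_r(m))-I(\nu_{-r}(m))\bigr].$$
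The integrand on the left is nonnegative. Divide by $r^2$, apply Fatou's lemma, and sum over an orthonormal basis of the mean-zero functions $b$. This yields
$$\int\frac{\kappa_\theta\|f_\theta\|^2}{\nu(e_\theta)I(\bar q_\theta)}\,dw\le\frac{sv^2}{I(\bar m)} .$$
By Cauchy–Schwarz and $H(\nu)<sI(\bar m)$,
$$\Bigl(\int\kappa_\theta\|f_\theta\|\,dw\Bigr)^2\le H(\nu)\frac{sv^2}{I(\bar m)}<s^2v^2 .$$

On the other hand, for any function $F$, the $L^2(\nu\otimes\nu)$ norm of $(F(x)-F(x'))_+$ equals $\|F-\nu(F)\|$. Taking positive parts in (ii) and using Minkowski's inequality gives
$$sv\le\int(\max e_\theta)\,\|q_\theta-\nu(q_\theta)\|\,dw\le\int(\max e_\theta)\,\|q_\theta-\bar q_\theta\|\,dw\le\int\kappa_\theta\|f_\theta\|\,dw .$$
This is a contradiction. ∎

Now let $\mathbb P_\theta$ be the product measure with density $\prod_ie_i(\theta,X_i)$. We claim that, for every measure $w$ with $\int\kappa\,dw<\infty$, the variable $E=\int\prod_ie_i(\theta,X_i)\,dw$ and the event $A=\{E\ge s\}$ satisfy
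$$sI(\mathbb P(A))\le\int\kappa(\theta)I(\mathbb P_\theta(A))\,dw .\tag{6}$$

We use induction on $n$. For $n=0$, both sides vanish. For $n\ge1$, write $e_\theta=e_1(\theta,\cdot)$ and let $A_x$ be the section of $A$ at $X_1=x$. Put $m(x)=\mathbb P(A_x)$ and $q_\theta(x)=\mathbb P_\theta(A_x)$. Almost every $x$ satisfies $\int\kappa(\theta)e_\theta(x)\,dw<\infty$, and we consider only such points.

The induction hypothesis for the measure $e_\theta(x)\,w(d\theta)$ is condition (i). For every value $y$ of the remaining coordinates,
$$(E(x,y)-s)\bigl(\mathbf 1_A(x,y)-\mathbf 1_A(x',y)\bigr)\ge0 .\tag{7}$$
Integrating over $y$ gives condition (ii).

Apply Lemma A.1 to the empirical measure $\nu_N$ of $N$ independent copies of $X_1$. By Jensen's inequality, $\mathbb E[H(\nu_N)]$ is at most the right side of (6). By the law of large numbers, $\mathbb E[I(\nu_N(m))]\to I(\mathbb P(A))$. This proves (6).

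Finally, take $w=\kappa^{-1}\pi$. Since $I$ is symmetric and concave and $\kappa\ge1$,
$$\int I(\mathbb P_\theta(A))\,d\pi\le\int I\Bigl(\frac12+\frac{1/2-\mathbb P_\theta(A)}{\kappa(\theta)}\Bigr)d\pi\le I\Bigl(\frac{1+\mu}2-\mathbb E[E\mathbf 1_A]\Bigr).$$
The last expression is the right side of (1). ∎

### A.2 Proof of Theorem 3.2

**Step 1: $SV\in\mathcal V$.** We have $0\le SV(x)\le x\wedge1$, and taking $\sigma=0$ shows that $SV=1$ on $[1,\infty)$.

Let $u(v,x)=\mathbb E[V(xL_{\sqrt v})]$. This function is continuous on $[0,\infty)\times(0,1)$ and positive for $v>0$. It is bounded there by $\mathbb E[L_{\sqrt v}\wedge1]$, which tends to zero as $v\to\infty$. Hence $SV$ is continuous on $(0,1)$ and the supremum defining it is attained. For $v>0$, the function $u$ is smooth and $u_v=\frac12x^2u_{xx}$.

Suppose that $SV$ is not convex on $(0,1)$. Then there are an interval $[a,b]\subset(0,1)$, an affine function $l$ and $\varepsilon>0$ such that $SV(x)-l(x)+\varepsilon x^2$ attains its maximum over $[a,b]$ at an interior point $x^*$. Let $v^*$ maximize $u(\cdot,x^*)$. Then $x^*$ also maximizes $u(v^*,x)-l(x)+\varepsilon x^2$ over $[a,b]$.

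If $v^*=0$, this function is strictly convex and has no interior maximum. If $v^*>0$, then $u_v=0$ and $u_{xx}\le-2\varepsilon$ at $(v^*,x^*)$, contradicting the differential equation. Thus $SV\in\mathcal V$.

Each $L_\sigma$ is a Gaussian Bayes factor, so it remains to prove $\mathbb E[V(xE)]\le SV(x)$ for $0<x<1$.

**Step 2: the implied volatility is nondecreasing.** Assume first that $E$ is as in Lemma 3.1, with $\mu<1$. Define
$$g(s)=\mathbb E[E\wedge s]+\frac{1-\mu}2\in(0,1).$$
Since $g(s)-s$ is continuous and nonincreasing, $\{s:g(s)<s\}=(s_0,\infty)$ for some $s_0<1$.

For $s,\sigma>0$, put $z(s,\sigma)=(\log s)/\sigma+\sigma/2$. With $z=z(s,\sigma)$,
$$G(s,\sigma):=\mathbb E[L_\sigma\wedge s]=\Phi(z-\sigma)+s\bar\Phi(z),\qquad G_s=\bar\Phi(z),\qquad G_\sigma=-\varphi(z-\sigma)<0 .$$
As $\sigma$ increases, $G(s,\sigma)$ decreases from $s\wedge1$ to zero. So, for $s>s_0$, there is a unique $\sigma(s)>0$ with $G(s,\sigma(s))=g(s)$. This function is locally Lipschitz by the implicit function theorem. We claim that
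$$\mathbb P(E\ge s)\le p^*(s):=\bar\Phi\bigl(z(s,\sigma(s))\bigr).\tag{8}$$

Fix $s>s_0$ and consider $\Delta(p)=I(g(s)-sp)-sI(p)$ on $[0,g(s)/s]$. Lemma 3.1 says that $\Delta(\mathbb P(E\ge s))\ge0$. At the right endpoint, $\Delta$ is negative.

Let $p$ be an interior zero of $\Delta$. We have $p+(g(s)-sp)\le\max\{g(s),g(s)/s\}<1$. We may therefore write $p=\bar\Phi(z)$ and $g(s)-sp=\Phi(z-\sigma)$ with $\sigma>0$. The equation $\Delta(p)=0$ becomes $\varphi(z-\sigma)=s\varphi(z)$, that is, $z=z(s,\sigma)$. It follows that $g(s)=G(s,\sigma)$, so $\sigma=\sigma(s)$ and $p=p^*(s)$. Hence $\Delta<0$ to the right of $p^*(s)$, which proves (8).

Differentiating $g(s)=G(s,\sigma(s))$ gives
$$\mathbb P(E\ge s)=p^*(s)+G_\sigma\,\sigma'(s)$$
almost everywhere. By (8), $\sigma'(s)\ge0$ almost everywhere, so $\sigma(\cdot)$ is nondecreasing.

**Step 3: comparison of payoffs.** Let $t=1/x>1$ and $\sigma=\sigma(t)$. For $s_0<s\le t$, Step 2 gives $g(s)\ge G(s,\sigma)$. For $s\le s_0$, we have $g(s)\ge s\ge G(s,\sigma)$. Since $g(t)=G(t,\sigma)$,
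$$\int_s^t\mathbb P(E>r)\,dr\le\int_s^t\mathbb P(L_\sigma>r)\,dr\qquad(0\le s\le t).\tag{9}$$

Let $\omega(r)=xV'_+(xr)$ on $(0,t)$. Then
$$\mathbb E[V(xE)]=\int_0^t\omega(r)\,\mathbb P(E>r)\,dr+\bigl(1-V(1-)\bigr)\,\mathbb P(E\ge t),$$
and the same formula holds for $L_\sigma$. The function $\omega$ is nonnegative and nondecreasing, so it is a nonnegative mixture of indicators of intervals with right endpoint $t$. Now (9) bounds the first term and (8) bounds the second. Thus $\mathbb E[V(xE)]\le\mathbb E[V(xL_\sigma)]\le SV(x)$.

**Step 4: the whole class.** Dividing each bet by its mean increases $E$ and preserves $\kappa$. For $x<\gamma<1$, replacing $\kappa$ by $\kappa/\gamma$ turns $E$ into $\gamma E$, whose mean is below one. Step 3 therefore gives $\mathbb E[V(xE)]\le SV(x/\gamma)$ for every discounted mixture. Let $\gamma\uparrow1$.

For a Gaussian Bayes factor, let each coordinate of $Y_N$ be $N^{-1/2}$ times a sum of $N$ fair signs, with all signs independent. For a sign $\xi$ in coordinate $i$, the bet $\exp(\theta_i\xi/\sqrt N-\theta_i^2/(2N))$ has mean at most one. Hence
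$$E^{(N)}=\int\exp\bigl(\langle\theta,Y_N\rangle-|\theta|^2/2-2|\theta|/\sqrt N\bigr)\,d\pi$$
is a discounted mixture. By Skorokhod's representation, we may assume $Y_N\to Y$ almost surely. Fatou's lemma gives $\liminf E^{(N)}\ge E$, and $0<E<\infty$. For $x<x'<1$, it follows that
$$\mathbb E[V(xE)]\le\liminf_N\mathbb E[V(x'E^{(N)})]\le SV(x').$$
Let $x'\downarrow x$. Stochastically smaller variables are covered because $V$ is nondecreasing. ∎

### A.3 Proof of Theorem 3.3

By Theorem 3.2, every $V_j$ lies in $\mathcal V$. Let $\tau$ be the first index with $M_j\ge t$, and put $N_j=V_{k-j}(M_{j\wedge\tau}/t)$. On $\{\tau\le j\}$, we have $N_{j+1}=N_j=1$. On $\{\tau>j\}$, Theorem 3.2 applied to the conditional law of $E_{j+1}$ gives $\mathbb E[N_{j+1}\mid\mathcal F_j]\le N_j$. Therefore
$$\mathbb P(\tau\le k)=\mathbb E[N_k]\le V_k(1/t).$$

For equality, let $\sigma_j(x)$ be the smallest maximizer of $\sigma\mapsto\mathbb E[V_{k-j}(xL_\sigma)]$. It is measurable in $x\in(0,1)$ by the continuity in Step 1 of Appendix A.2. Until rejection, let the Brownian motion run for time $\sigma_j(M_{j-1}/t)^2$ in stage $j$. Then $(N_j)$ is a martingale.

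For coins, let $Q_j(x)$ be the supremum of $\mathbb P(\max_{0\le i\le j}xM_i\ge1)$ over designs using discounted bets on fair coins. These designs are finite trees, so $Q_{j+1}(x)\ge\mathbb E[Q_j(xE)]$ for every possible first stage $E$. Also $Q_0=V_0$. The variables $E^{(N)}$ of Step 4, with the prior concentrated at $\sigma$, converge in law to $L_\sigma$. Since $V_j$ is bounded and continuous away from one, $\mathbb E[V_j(xE^{(N)})]\to\mathbb E[V_j(xL_\sigma)]$ for $x<1$. Induction gives $Q_j\ge V_j$.

For $0<x<1$ and $\sigma>0$, we have $\mathbb E[V_j(xL_\sigma)]\le\mathbb E[xL_\sigma\wedge1]<x$. The supremum in (2) is attained and $V_0(x)=0$, so induction gives $V_k(x)<x$.

Finally, $V_k\ge V_1>0$ on $(0,1)$. Convexity and $V_k(x)\le x$ then make $V_k$ continuous and strictly increasing on $[0,1)$. Since $V_k(1-)\ge V_1(1-)=1/2$, the statement about $T_{\alpha,k}$ follows. ∎

### A.4 Proof of Theorem 3.4

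Define $W_j(d)=e^dV_j(e^{-d})\in[0,1]$. Then $W_j(d)=e^d$ for $d\le0$. By convexity of $V_j$, the function $W_j$ is nonincreasing on $(0,\infty)$. A change of measure in (2) gives, for $d>0$,
$$W_{j+1}(d)=\sup_{\sigma\ge0}\mathbb E[W_j(d')],\qquad d'=d-\sigma^2/2+\sigma Z .$$
For $\sigma>0$, we also use the parameter $y=d/\sigma-\sigma/2\in\mathbb R$, for which
$$d'=\sigma(y+Z),\qquad\sigma=\sqrt{y^2+2d}-y,\qquad\frac1\sigma\le\frac1{\sqrt{2d}}+\frac{y_+}d .\tag{10}$$
By Mills' ratio, $W_1(d)=e^d\bar\Phi(\sqrt{2d})\le(4\pi d)^{-1/2}$, with asymptotic equality as $d\to\infty$.

At $d=\log T_{\alpha,k}$, we have $\alpha T_{\alpha,k}=W_k(d)$ and $z_\alpha^2/2\le d\le\log(1/\alpha)$. For $\alpha\le0.05$, this gives $d\ge1$ and $d\asymp\log(1/\alpha)$, uniformly in $k$. Also $d\sim\log(1/\alpha)$ as $\alpha\to0$. It therefore suffices to estimate $W_k$.

**Upper bound in (3).** We show that $W_j(u)\le A_j|u|^{-a_j}$ for $u\ne0$, where
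$$A_1=2,\qquad A_{j+1}=\frac{2^{a_j}A_j}{1-a_j}.$$
The sequence $(A_j)$ is increasing and bounded. The claim is immediate for $j=1$, and also for $u\le4$.

Let $d\ge4$, $\rho=\sqrt d/2$ and $\sigma>0$. For $|u|\le\rho$, put $r=d-u\ge d/2\ge2$. By (10) with $r$ in place of $d$, the density of $d'$ at $u$ is at most
$$\frac{\varphi(0)}{\sqrt{2r}}+\frac{\varphi(1)}r\le\frac1{\sqrt d}=\frac1{2\rho}.$$
Hence, with $a=a_j$,
$$\mathbb E|d'|^{-a}\le\rho^{-a}+\frac1{2\rho}\int_{-\rho}^{\rho}(|u|^{-a}-\rho^{-a})\,du=\frac{2^a}{1-a}\,d^{-a/2}.$$
This bound also holds for $\sigma=0$, and it completes the induction.

**Lower bound in (3).** Let $b_j=\inf_{d\ge1}d^{a_j}W_j(d)$, so that $b_1>0$. Choose $y=j$ in (10). Then $\sigma\le\sqrt{2d}$, and $0<d'<2j\sqrt{2d}$ with probability at least $1-2\bar\Phi(j)$. Monotonicity of $W_j$ gives
$$b_{j+1}\ge b_j\,\bigl(1-2\bar\Phi(j)\bigr)\,(2\sqrt2\,j)^{-a_j}.$$
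The infinite product of these factors is positive, so $\inf_jb_j>0$.

**Proof of (5).** Suppose that $W_j(u)\sim c_ju^{-a}$ as $u\to\infty$, where $a=a_j$. The choice $\sigma=0$ contributes $o(d^{-a/2})$. So does the event $\{d'\le0\}$, whose contribution is at most $W_1(d)$. It remains to maximize
$$J_d(y)=d^{a/2}\int_0^\infty W_j(\sigma u)\varphi(u-y)\,du\le A_j\Bigl(\frac{\sqrt d}\sigma\Bigr)^aF(y),\qquad F(y)=\int_0^\infty u^{-a}\varphi(u-y)\,du .$$
The function $F$ is continuous, tends to zero at $-\infty$, and is $O(y^{-a})$ at $+\infty$. Consider sequences with $d\to\infty$.

- If $y\to y_0\in\mathbb R$, then $\sigma\sim\sqrt{2d}$. Dominated convergence gives $J_d(y)\to2^{-a/2}c_jF(y_0)$.
- If $y\to-\infty$, then eventually $\sigma\ge\sqrt{2d}$, so $J_d(y)\to0$.
- If $y\to+\infty$, then (10) gives $\sqrt d/(\sigma y)\le1/y+d^{-1/2}\to0$, so again $J_d(y)\to0$.

Thus $d^{a/2}W_{j+1}(d)\to c_{j+1}$, and (5) follows by induction.

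For (4), write $D_j=1-W_j$ and $h(u)=1-e^{-|u|}$. Then $D_j=h$ on $(-\infty,0]$ and $D_0=1$ on $(0,\infty)$. For $d>0$, we have $D_{j+1}(d)=\inf_\sigma\mathbb E[D_j(d')]$.

**Lower bound in (4).** Suppose that $D_j\ge e^{-\ell}h$, where $\ell$ is at least a large absolute constant $\ell_0$. We show that $D_{j+1}\ge e^{-\ell}(1-C_1/\ell)h$ for an absolute constant $C_1$. The choice $\sigma=0$ satisfies this bound. For $\sigma>0$, there are three cases.

- *Suppose $y<\sqrt\ell$.* From $d=\sigma y+\sigma^2/2$, we get $h(d)\le2(\sqrt\ell+1)h(\sigma)$. The event $\{d'\le-\sigma\}$ then gives $\mathbb E[D_j(d')]\ge\bar\Phi(\sqrt\ell+1)h(\sigma)\ge e^{-\ell}h(d)$, provided $\ell_0$ is large.
- *Suppose $y\ge\sqrt\ell$ and $\sigma^2\le d/2$.* Here $\sigma^2\le d^2/\ell$, so
$$\mathbb E[h(d')]\ge1-e^{-d+\sigma^2}\ge h(d)-\frac{d^2e^{-d/2}}{\ell}\ge(1-C_1/\ell)h(d).$$
- *Suppose $y\ge\sqrt\ell$ and $\sigma^2>d/2$.* Here $\sigma>y/2$, so $1-\mathbb E[h(d')]\le\bar\Phi(y/2)+e^{-\sigma y/2}\le2e^{-\ell/8}\le C_1/\ell$.

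Take $\ell_0\ge2C_1$ and put $\ell_{j+1}=\ell_j+2C_1/\ell_j$. Then $D_j\ge e^{-\ell_j}h$ for all $j$, and $\ell_k^2\le\ell_0^2+(4C_1+1)k$. Since $h(d)\ge1/2$ for $d\ge1$, the lower bound follows.

**Upper bound in (4).** We use small steps to approach the boundary and a few larger steps to cross it.

For $0<d\le1$, the choice $\sigma=d$ gives $\mathbb P(d'>0)\le\Phi(1)<6/7$ and $\mathbb E|d'|\le2d$. Since $D_m\le1$, induction yields
$$D_m(u)\le(6/7)^m\mathbf 1\{u>0\}+2^m|u| .$$
Put $\Lambda(u)=\sqrt{(e^u-1)_+}$. For $d>0$, we have $\Lambda(d)\ge d\wedge1$, and hence $D_m(d)\le(6/7)^m+2^m\Lambda(d)$.

Next take $\sigma=\eta h(d)$ with $0<\eta\le1$. Then $y\ge1/(2\eta)$, so $\mathbb P(d'\le0)\le e^{-1/(8\eta^2)}$. Moreover,
$$\Lambda(d')=\Lambda(d)\sqrt{(1+\eta\xi)_+},\qquad\xi=(L_\sigma-1)/\sigma .$$
Here $\mathbb E\xi=0$ and $\mathbb E\xi^2\ge1$, while $\mathbb E|\xi|^3$ is bounded uniformly for $\sigma\le1$. For all real $v$, we have $\sqrt{(1+v)_+}\le1+v/2-v^2/8+|v|^3$. Hence $\mathbb E[\Lambda(d')]\le(1-\eta^2/16)\Lambda(d)$ once $\eta$ is below an absolute constant. Iterating gives
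$$D_{m+n}(d)\le(6/7)^m+ne^{-1/(8\eta^2)}+2^me^{-n\eta^2/16}\Lambda(d).$$

For large $k$, choose $\eta^2=k^{-1/2}$, $m=\lfloor\sqrt k/32\rfloor$ and $n=k-m\ge k/2$. At $d=\log T_{\alpha,k}$, we have $\Lambda(d)\le\alpha^{-1/2}$, so each term is at most $C\alpha^{-1/2}e^{-c\sqrt k}$. The remaining values of $k$ are covered by enlarging $C$. ∎

### A.5 Proofs of Propositions 4.1–4.3

**Proposition 4.1.** Let $p_i=V_k(1/M_i^*)$ if this value is below $1/2$, and let $p_i=1$ otherwise. For $0<u<1/2$, we have $p_i\le u$ exactly when $M_i^*\ge T_{u,k}$. By Theorem 3.3, the null $p_i$ are super-uniform. The procedure is the Benjamini–Hochberg procedure applied to the independent $p_i$. For independent p-values that are super-uniform under their nulls, its FDR is at most $K_0\alpha/K$ (Benjamini and Hochberg, 1995; Benjamini and Yekutieli, 2001). ∎

**Proposition 4.2.** Given the first $n_{j-1}$ observations, $n_j$ is fixed, and the next observations are independent with their original laws. Let $\pi_{j-1}$ be the probability measure proportional to $\kappa(\theta)^{-(j-1)}\prod_{i\le n_{j-1}}e_i(\theta,X_i)\,\pi(d\theta)$. Then
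$$\frac{M_j}{M_{j-1}}=\int\frac1{\kappa(\theta)}\prod_{n_{j-1}<i\le n_j}e_i(\theta,X_i)\,\pi_{j-1}(d\theta)$$
is conditionally a discounted mixture. In the Gaussian case, the ratio is conditionally a Gaussian Bayes factor, with prior equal to the current posterior rescaled by $\sqrt{n_j-n_{j-1}}$. Theorem 3.3 applies in both cases. ∎

**Proposition 4.3.** Since $t_j\le t_{j+1}$, Theorem 3.2 and backward induction give $U_j\in\mathcal V$. If $M_j<t_j$, then
$$\mathbb E[U_{j+1}(M_{j+1}/t_{j+1})\mid\mathcal F_j]\le SU_{j+1}(M_j/t_{j+1})=U_j(M_j/t_j).$$
Also $\mathbb E[U_1(M_1/t_1)]\le SU_1(1/t_1)$. Stopping $U_j(M_j/t_j)$ at rejection gives the upper bound. Using the maximizing lognormal variable at every stage gives equality. ∎
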